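# On the Fraction of the Asynchronous Multiple-Access Capacity Region Reached by Faces of a Given Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity region of an $M$-user asynchronous discrete memoryless multiple-access channel is made up of polytopes, one for each product input distribution. A rate tuple on a $D$-dimensional face of one of them can be approached by decoding $M-D$ groups of users successively, with no rate splitting. We ask what fraction of the capacity region such faces dominate, when the input distribution is free and the channel is the worst possible. The fraction is shown to lie between $M^{-5}c^{M-D}$ and $30(4/5)^{M-D}$, where $c>0$ is an absolute constant. The answer changes if each user has its own independent pilot sequence, known to the receiver. The fraction is then at least $M/(2M-D-1)$, and it exceeds this value by at most $3\sqrt{(\ln M)/M}$. In particular, as $M$ grows, the fraction guaranteed by vertices decays exponentially without pilots and tends to one half with them.

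## 1 Introduction

Joint decoding of many users is expensive, and the geometry of the multiple-access polytope tells us when it can be avoided. At a vertex, users can be decoded one by one. Rimoldi [4] showed that on the boundary of the dominant facet they can be decoded in groups. Marina and Rimoldi [1] extended this to all faces, and read both the groups and the dimension off a label. On the dominant facet, a face of dimension $D$ corresponds to $M-D$ groups. Thus $D$ measures how much joint decoding is needed.

The usual way to reach a tuple that is on no such face is to create virtual users. With at most $2M-1$ of them, single-user decoding reaches the whole asynchronous capacity region [4, 5]. Cao and Yeh [6] quantify the loss when virtual users are created without coordination. For users that are not split, limited group sizes have been evaluated on particular channels, see for instance [7]. We know of no determination of the worst-case loss.

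This paper asks how far the faces reach by themselves. Every user keeps a single codebook, and we may move to any other polytope by changing the input distribution. We look for the largest $\kappa(M,D)$ such that, on every finite-alphabet channel, each tuple of the capacity region, scaled by $\kappa(M,D)$, is dominated by a point of a $D$-dimensional face. We also study the corresponding fraction $\kappa^*(M,D)$ when the users have independent pilot variables known to the receiver. Our results are

$$M^{-5}c^{M-D}\le\kappa(M,D)\le 30\,(4/5)^{M-D}$$

and

$$\frac{M}{2M-D-1}\le\kappa^*(M,D)\le\frac{M}{2M-D-1}+3\sqrt{\frac{\ln M}{M}}.$$

Both concern the single-letter regions of Definition 2, in which users not yet decoded act as memoryless noise.

The closest earlier result is that of Grant, Rimoldi, Urbanke, and Whiting [5]. If no user is split more than once, one can turn the lower-rate half of each split user into a pilot. This gives $\kappa^*\ge 1/2$, but neither the dependence on $D$ nor a converse. Our proofs do not use [5]. They do borrow the random switch, and the idea of cutting the problem at a subset of users, from [4]. The rank function produced by the switch is the multilinear extension used in contention resolution [8], and a factor $1/2$ also appears in the prophet inequality for polymatroids [9]. Channels that output noise unless the inputs satisfy a joint condition, as ours does in Proposition 7, were used for another purpose in [10].

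Section 2 defines the two fractions. Section 3 treats the case with pilots, ending with Theorem 6. Section 4 treats the case without them, ending with Theorem 12. Section 5 summarizes the results.

## 2 Faces, groups, and pilots

Let $W$ be a channel with finite alphabets and users $[M]=\{1,\dots,M\}$, $M\ge2$. For a product input distribution $P=P_1\cdots P_M$, put

$$f(S)=I(X_S;Y|X_{S^c}),\qquad \mathcal R[W;P]=\{R\in\mathbb R_+^M: R(S)\le f(S)\ \ \forall S\subseteq[M]\},$$

where $R(S)=\sum_{i\in S}R_i$. The asynchronous capacity region is $\mathcal C(W)=\bigcup_P\mathcal R[W;P]$ [2, 3].

The function $f$ is a *rank function*: it is nondecreasing and submodular, and $f(\emptyset)=0$. For any rank function and disjoint sets $L,S$ we write $f(L|S)=f(L\cup S)-f(S)$, omitting braces around singletons. For a channel,

$$f(L|S)=I(X_L;Y|X_{(L\cup S)^c}).$$

Notice that the users in $S$ are the ones treated as noise.

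**Definition 1** A *grouping* of a finite set $U$ is an ordered partition $(G_1,\dots,G_K)$ of $U$ into nonempty sets. Its *dimension* is $|U|-K$. It *supports* $r\in\mathbb R_+^U$ under a rank function $f$ if

$$r(L)\le f(L\,|\,G_{l+1}\cup\dots\cup G_K)\qquad\text{for all } l \text{ and all } L\subseteq G_l .$$

The group $G_1$ is decoded first. By submodularity, a supported tuple satisfies $r(S)\le f(S)$ for all $S$. A grouping of dimension at most $D$ has $|G_1|\le D+1$.

The link with faces is given by [1, Section 3]. In a non-degenerated polytope, a grouping of dimension $D$ supports exactly the tuples dominated by a point of the $D$-dimensional face labeled $(S_1,\dots,S_K)$, where $S_l=G_l\cup\dots\cup G_K$. Faces outside the dominant facet add nothing. Indeed, the face $(S_1,\dots,S_m|A)$ has dimension $M-m-|A|$, and its points are supported by a grouping with at least $m+|A|$ groups, in which the users of $A$ come first as singletons. We work with groupings because they need no non-degeneracy assumption.

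By *pilots* we mean finite-valued random variables $Q=(Q_1,\dots,Q_M)$ such that the pairs $(Q_i,X_i)$ are independent of one another and $Q-X-Y$ is a Markov chain. One may think of $Q_i$ as a pseudorandom sequence shared by user $i$ and the receiver, so that the users need no common time origin. Pilots replace $f$ by the rank function

$$f_Q(S)=I(X_S;Y|X_{S^c},Q)\le f(S).$$

**Definition 2** Let $0\le D\le M-1$. The region $\mathcal C_D(W)$ consists of the tuples supported under $f$, for some $P$, by a grouping of dimension at most $D$. The region $\mathcal C_D^*(W)$ is defined in the same way with $f_Q$, allowing all pilots. We put

$$\kappa(M,D)=\sup\{t\in[0,1]:\ t\,\mathcal C(W)\subseteq\mathcal C_D(W)\text{ for every $M$-user channel }W\},$$

and define $\kappa^*(M,D)$ likewise from $\mathcal C^*_D$.

Thus $\mathcal C_D\subseteq\mathcal C_D^*\subseteq\mathcal C$, with equality for $D=M-1$.

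Two standard facts will be used. First, write $P'\succeq cP$ if $P'_l\ge c_lP_l$ for numbers $c_l\in[0,1]$ whose product is at least $c$. Since $f(S)$ is nonnegative and concave in each $P_l$ separately,

$$P'\succeq cP\quad\Longrightarrow\quad f_{P'}(S)\ge c\,f_P(S).\tag{1}$$

Second, the binary entropy function, in bits, satisfies $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$. The left inequality shows that for a binary $Z$ and any $V$,

$$H(Z|V)\ge 1-\mathbb E\,b^2,\qquad\text{where } b=\mathbb E[(-1)^Z\,|\,V].\tag{2}$$

## 3 Faces with pilots

For the lower bound we keep $P$ fixed and use simple pilots. Given *activities* $a\in[0,1]^U$, let $\mathcal A$ contain each user $i$ independently with probability $a_i$, independently of the inputs. Let $Q_i$ be an erasure symbol if $i\in\mathcal A$, and let $Q_i=X_i$ otherwise. Then $f_Q$ equals

$$f^a(S)=\mathbb E\, f(S\cap\mathcal A).$$

A *scheme* for $(f,r)$ is a choice of activities $a$ together with a grouping that supports $r$ under $f^a$. Its dimension is that of the grouping. Schemes can be built in two ways.

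**Lemma 3** Let $f$ be a rank function on $U$ and let $r\in\mathbb R_+^U$.

(i) (*Cutting at $B$.*) A scheme for the restriction of $(f,r)$ to $B$ and a scheme for $(f(\cdot|B),r)$ on $U\setminus B$ combine into a scheme for $(f,r)$. The dimensions add.

(ii) (*Peeling $k$.*) Suppose $0<r_k\le f(k)$. Put $a_k=r_k/f(k)$ and
$$f'(S)=(1-a_k)f(S)+a_kf(S|k),\qquad S\subseteq U\setminus k.$$
Then $f'$ is a rank function with $f'(S)\ge f(S)-r_k$. A scheme for $(f',r)$ on $U\setminus k$ yields a scheme of the same dimension for $(f,r)$.

*Proof:* (i) Place the groups of $U\setminus B$ before those of $B$. The constraints within $B$ are unchanged. For disjoint $L,S\subseteq U\setminus B$, submodularity gives
$$f^a(L|S\cup B)=\mathbb E f\big(L\cap\mathcal A\,\big|\,(S\cup B)\cap\mathcal A\big)\ge\mathbb E f\big(L\cap\mathcal A\,\big|\,(S\cap\mathcal A)\cup B\big).$$
The last term is the corresponding bound in the scheme for $f(\cdot|B)$.

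(ii) A convex combination of rank functions is a rank function, and the inequality follows from $f(S|k)\ge f(S)-f(k)$. Append $\{k\}$ as the last group, with activity $a_k$. Then $f^a(k)=r_k$ and $f^a(S|k)=(f')^a(S)$, so all constraints hold. $\square$

Each operation creates one more group, and each uses up some of the slack $f(B)-r(B)$. The difficulty is that a user of large rate may use up slack needed by many users of small rate. We therefore keep a separate account for every rate threshold.

Let $U$ be a finite set of integers, and let $r_i>0$ be nondecreasing in $i$. For every integer $t$ define

$$s(B)=f(B)-r(B),\qquad r^{(t)}(B)=\sum_{i\in B,\ i\le t}r_i,$$
$$g_t(B)=r^{(t)}(B)-s(B),\qquad \Delta_t=\max_{B\subseteq U}g_t(B).$$

Then $\Delta_t$ is nonnegative and nondecreasing in $t$. Call $N\subseteq U$ *admissible* if $r^{(t)}(N)\le\Delta_t$ for all $t$.

**Proposition 4** If $s(B)\ge0$ for all $B\subseteq U$, there are an admissible set $N$ and a scheme for $(f,r)$ of dimension $|N|$.

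*Proof:* We use induction on $|U|$. For $|U|\le1$ take $N=\emptyset$. Otherwise let $k=\min U$, so that $r_k$ is the smallest rate.

*Case 1: some nonempty $A$ has $s(A)<r_k$.* Choose $A$ to minimize $s$ among nonempty sets, and cut at $A$. On $A$ use a single group with all activities equal to one, which has dimension $|A|-1$. On $U\setminus A$ the slack is $s(A\cup B)-s(A)\ge0$. Induction gives a scheme and a set $N'$, admissible for the numbers $\Delta'_t$ of that problem.

Since $g_t(A\cup B)=g'_t(B)+r^{(t)}(A)-s(A)$, we have
$$\Delta_t\ge\Delta'_t+r^{(t)}(A)-r_k\ge r^{(t)}(N'\cup A)-r_k .$$
Let $N$ be $N'\cup A$ with its smallest element removed. For each $t$, either $r^{(t)}(N)=0$ or $r^{(t)}(N)\le r^{(t)}(N'\cup A)-r_k$. Hence $N$ is admissible, and $|N|=|N'|+|A|-1$ is the dimension of the combined scheme.

*Case 2: for some $t\ge k$, a nonempty $B\subseteq U\setminus k$ satisfies*
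$$g_t(B)\ge0\qquad\text{and}\qquad g_t(B)>\Delta_t-r_k.\tag{3}$$
Fix $t$. Since $g_t(\emptyset)=0$, we may take this nonempty $B$ to maximize $g_t$ over all subsets of $U\setminus k$. Cut at $B$. For $C\subseteq U\setminus B$, the slack under $f(\cdot|B)$ is
$$s(B\cup C)-s(B)=r^{(t)}(C)+g_t(B)-g_t(B\cup C).$$
If $k\notin C$, this is nonnegative by the choice of $B$. If $k\in C$, it is at least $r_k+g_t(B)-\Delta_t>0$. Induction therefore applies to both parts. It gives $N'\subseteq B$ and $N''\subseteq U\setminus B$, admissible for numbers that satisfy
$$\Delta'_u\le\Delta_u,\qquad \Delta''_u\le\Delta_u-g_u(B)\qquad\text{for all }u.$$

We check that $N=N'\cup N''$ is admissible. For $u\ge t$, the set function $g_u-g_t$ is nondecreasing, so $B$ maximizes $g_u$ among its own subsets. Hence $\Delta'_u=g_u(B)$ and $\Delta'_u+\Delta''_u\le\Delta_u$. For $u<t$, (3) gives $\Delta''_u\le\Delta''_t<r_k$. This forces $r^{(u)}(N'')=0$, and so $r^{(u)}(N)\le\Delta'_u\le\Delta_u$.

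*Case 3: neither case holds.* Peel $k$. Since Case 1 fails, the new slack satisfies $s'(B)\ge s(B)-r_k\ge0$ for nonempty $B$. Induction gives a scheme and a set $N$, admissible for the new numbers $\Delta'_t$.

Suppose $r^{(t)}(N)>0$. Then $t\ge k$ and $\Delta'_t\ge r_k$. Thus $\Delta'_t$ is attained at a nonempty $B\subseteq U\setminus k$, and $g_t(B)\ge\Delta'_t-r_k\ge0$. Since Case 2 fails, $g_t(B)\le\Delta_t-r_k$. Hence $r^{(t)}(N)\le\Delta'_t\le\Delta_t$, and $N$ is admissible for the original problem. $\square$

Next we give a channel on which no choice of pilots does much better. Put
$$\beta=\frac{M}{2M-D-1}.$$

**Proposition 5** There is a binary-input channel $W$ such that, for $t\in[0,1]$, the inclusion $t\,\mathcal C(W)\subseteq\mathcal C_D^*(W)$ implies $t\le\beta+3\sqrt{(\ln M)/M}$.

*Proof:* With probability $\beta$ the output is $(J,X_J)$, where $J$ is uniform on $[M]$. Otherwise it is $(\Phi,\Phi(X))$, where $\Phi$ is a uniformly random function from $\{0,1\}^M$ to $\{0,1\}$. The receiver sees which case occurred. We measure information in bits.

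For uniform inputs, (2) gives $H(\Phi(X)|\Phi)\ge1-2^{-M}$, and so $f([M])\ge1-2^{-M}$. The polytope is convex and invariant under permutations of the users. It therefore contains the equal-rate tuple of sum $1-2^{-M}$.

Now suppose that the equal-rate tuple of sum $\rho$ is supported under some $f_Q$, with first group $G$ of size at most $D+1$. Let $q_i$ be the probability that two copies of $X_i$, conditionally independent given $Q_i$, differ. Put $z=\sum_{i\notin G}q_i$. The bias of $\Phi(X)$ given $(\Phi,X_G,Q)$ has mean square $\prod_{i\notin G}(1-q_i)\le e^{-z}$. By (2),
$$\rho\,\frac{|G|}M\le I(X_G;Y|Q)\le e^{-z}+\beta\,\frac{|G|}M,\qquad\text{so that}\qquad\rho\le\beta+Me^{-z}.\tag{4}$$

On the other hand, $H(X_i|Q_i)\le\sqrt{2q_i}$ by the upper bound on $h$ and Jensen's inequality. Hence
$$\rho\le I(X;Y|Q)\le1-\beta+\frac\beta M\Big(D+1+\sum_{i\notin G}\sqrt{2q_i}\Big)\le\beta+\sqrt{2z/M},\tag{5}$$
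where we used $1-\beta+\beta(D+1)/M=\beta$ and the Cauchy–Schwarz inequality.

Use (4) if $z\ge2\ln M$ and (5) otherwise. In both cases $\rho\le\beta+2\sqrt{(\ln M)/M}$. To finish, take $\rho=t(1-2^{-M})$ and note that $2^{-M}\le\sqrt{(\ln M)/M}$. $\square$

**Theorem 6** For $M\ge2$ and $0\le D\le M-1$,
$$\frac{M}{2M-D-1}\le\kappa^*(M,D)\le\frac{M}{2M-D-1}+3\sqrt{\frac{\ln M}M}.$$

*Proof:* The upper bound is Proposition 5. For the lower bound let $R\in\mathcal R[W;P]$. Users of rate zero can be placed first as singletons, which adds nothing to the dimension. Let $U$ be the set of the other users, numbered by nondecreasing rate.

Fix $\lambda$ with $(M-D-1)/M<\lambda\le1$, and put $r=R/(1+\lambda)$. Then $s(B)\ge\lambda r(B)\ge\lambda r^{(t)}(B)$, so $\Delta_t\le(1-\lambda)r^{(t)}(U)$. The set $N$ of Proposition 4 therefore satisfies
$$\sum_{i\in U,\ i\le t}r_i\big(\mathbf 1[i\in N]-(1-\lambda)\big)\le0\qquad\text{for all }t.$$
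The weights $1/r_i$ are positive and nonincreasing. Summation by parts gives
$$|N|\le(1-\lambda)|U|<D+1 .$$
Thus $R/(1+\lambda)$ has a scheme of dimension at most $D$. There are finitely many groupings and the activities range over a compact set, so the same is true in the limit $\lambda=(M-D-1)/M$. For this value, $1/(1+\lambda)=\beta$. $\square$

## 4 Faces without pilots

Without pilots, a user can help those decoded before it only by changing its input distribution. The next example shows that the change can be very costly to other users.

**Proposition 7** $\kappa(M,D)\le30\,(4/5)^{M-D}$.

*Proof:* The bound is trivial for $M\le3$, so let $M=N+2$ with $N\ge2$. All alphabets are binary, and information is in bits. Let $Y=X_{N+1}$ if $X_1=\dots=X_N=0$, let $Y=X_{N+2}$ if $X_1=\dots=X_N=1$, and let $Y$ be a fair coin otherwise.

For uniform inputs, $f(N+1)=f(N+2)=2^{-N}$. For $j\le N$ we have $f(j)=2^{2-N}(h(1/4)-1/2)\ge2^{-N}$. Hence $\mathcal C(W)$ contains every tuple of sum at most $2^{-N}$, and in particular
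$$R_1=\dots=R_N=\frac{2^{-N}}{3M},\qquad R_{N+1}=R_{N+2}=\frac{2^{-N}}3 .$$

Suppose that $tR$ is supported for some $P$, with first group $G$, where $n=M-|G|\ge M-D-1$. Put
$$p_i=P_i(0),\qquad \pi_0=\prod_{i\le N}p_i,\qquad\pi_1=\prod_{i\le N}(1-p_i),\qquad L=[N]\setminus G .$$
The last two users require $t2^{-N}/3\le\min(\pi_0,\pi_1)$.

The bias of $Y$ given $X_G$ is a sum of two terms, one for each event on which $Y$ copies an input. Their mean squares are at most $\pi_0\prod_{i\in L}p_i$ and $\pi_1\prod_{i\in L}(1-p_i)$. By symmetry we may assume that the first of these numbers is the larger. Then (2) gives
$$\frac{t2^{-N}|G|}{3M}\le I(X_G;Y)\le4\pi_0\prod_{i\in L}p_i .$$
Multiply this by $t2^{-N}/3\le\pi_1$. Use $p(1-p)\le1/4$ outside $L$, and $p^2(1-p)\le4/27$ in $L$. The result is
$$t^2\le36\,\frac M{|G|}\Big(\frac{16}{27}\Big)^{|L|}\le36\,(n+1)\Big(\frac{16}{27}\Big)^{n-2}.$$
Since $m(25/27)^m\le4.8$ for all $m>0$, the right side is at most $900\,(16/25)^{n+1}$. $\square$

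The rest of this section shows that no channel is much worse. This is not obvious even qualitatively, since the alphabets and the ratios between the rates are unbounded. We will move users to the end of the decoding order one at a time, at an average cost of a constant factor to each remaining user.

From now on information is in nats. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. For $a,b>0$ and real $e$, put
$$d(a,b)=a\ln\frac ab-a+b,\qquad\psi(e,b)=|e|\ln\Big(1+\frac{|e|}b\Big).$$
The function $\psi$ is a substitute for divergence that obeys a triangle inequality. We write $\ln_+=\max(\ln,0)$.

**Lemma 8** Let $a,b,b'>0$ and $0<\lambda\le1$.

(i) $(\sqrt a-\sqrt b)^2\le d(a,b)$, and $d(a,b)\lesssim\psi(a-b,b)\lesssim d(a,b)$.

(ii) $\sqrt{\psi(\cdot,b)}$ is subadditive, and $\lambda^2\psi(e,b)\le\psi(\lambda e,b)\le\psi(e,b)$.

(iii) If $\lambda b'\le b$, then $\psi(e,b')\ge\lambda\psi(e,b)$.

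(iv) $\psi(e,b)\le2\psi(e,b')+|e|\ln_+\frac{b'}{2b}$.

(v) $\psi\big(\frac{a-b}\lambda,b\big)\le\lambda^{-1}\psi(a-b,b)+6\lambda^{-2}(\sqrt a-\sqrt b)^2$.

*Proof:* The first part of (i) follows from $\ln x\ge1-1/x$ at $x=\sqrt{a/b}$. For the second part, the ratio $d(a,b)/\psi(a-b,b)$ is a positive continuous function of $a/b\ne1$, with limits $1/\ln2$, $1/2$, and $1$ at $0$, $1$, and $\infty$.

Subadditivity holds because $\sqrt{\psi(e,b)}$ increases with $|e|$ while $\sqrt{\psi(e,b)}/|e|$ decreases. The rest of (ii), and (iii), follow from $\ln(1+\lambda x)\ge\lambda\ln(1+x)$. For (iv), use in addition
$$1+|e|/b\le(1+2|e|/b')\max\big(1,\tfrac{b'}{2b}\big).$$

For (v), put $e=a-b$. If $a\le2b$, the left side is at most $e^2/(\lambda^2b)$, and $e^2/b\le6(\sqrt a-\sqrt b)^2$. If $a>2b$, the left side is at most $\lambda^{-1}\psi(e,b)+\lambda^{-1}e\ln(1/\lambda)$, and $e\le6(\sqrt a-\sqrt b)^2$. $\square$

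The next lemma is an elementary inequality of Remez type. It says that a random mixture is unlikely to cancel a signal.

**Lemma 9** On a finite set, let $\|e\|^2=\sum_z\nu(z)\psi(e(z),b(z))$, where $\nu\ge0$ and $b>0$. If $\theta$ is uniform on $[0,1]$, then for any functions $p,q$,
$$\mathbb E\,\|p+\theta q\|^{-1/2}\lesssim(\|p\|+\|q\|)^{-1/2}.$$

*Proof:* By Lemma 8(ii) and Minkowski's inequality, $\|\cdot\|$ satisfies the triangle inequality. Let $\theta_0$ minimize $\|p+\theta q\|$ on $[0,1]$. Then
$$2\|p+\theta q\|\ge\|(\theta-\theta_0)q\|\ge|\theta-\theta_0|\,\|q\|.$$
Hence $\|p\|+\|q\|\le\|p+\theta q\|+2\|q\|\le5\|p+\theta q\|/|\theta-\theta_0|$. Finally, $\mathbb E|\theta-\theta_0|^{-1/2}<3$. $\square$

Call $(W,P)$ *positive* if all transition probabilities, all input probabilities, and all $f(j)$ are positive. For such a pair write $w(x,y)=W(y|x)$. For a function $\phi(x,y)$ put
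$$\langle\phi\rangle=\sum_{x,y}P(x)\phi(x,y),$$
and let $\langle\phi\rangle_{x_k=\xi}$ be the same sum with $P_k$ replaced by the point mass at $\xi$. Let $T_j$ denote averaging over $x_j$ with respect to $P_j$. Then
$$\langle d(w,T_kw)\rangle=f(k),\qquad\langle d(T_kw,T_jT_kw)\rangle=f(j|k).\tag{6}$$

The function $\Gamma_k=\psi(w-T_kw,T_kw)$ describes where the information of user $k$ is located. We now show that if two users mask each other almost completely, then their information is located in the same place. This remains true when $w$ is mixed with $T_kw$.

**Lemma 10** Let $(W,P)$ be positive, $j\ne k$, and $\sigma\in\{\frac12,1\}$. Put $m=\sigma w+(1-\sigma)T_kw$. There are an absolute constant $C$ and a function $Z\ge0$ such that
$$\Gamma_k\le C\,\psi(m-T_jm,T_jm)+Z,\qquad\langle Z\rangle\lesssim f(j|k)+f(k|j).$$

*Proof:* Put $v=T_kw$, $u=T_jT_kw$, and $b=T_jm$. Then
$$w-v=\frac{m-b}\sigma+(T_jw-u)-\frac{v-u}\sigma .$$
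Change the second argument of $\Gamma_k$ from $v$ to $u$ by Lemma 8(iv). Split the first argument by Lemma 8(ii). In the term containing $m-b$, change the second argument from $u$ to $b$. This gives the desired inequality, with $Z$ a constant multiple of
$$\psi(T_jw-u,u)+\psi(v-u,u)+|w-v|\ln_+\frac u{2v}+|m-b|\ln_+\frac b{2u}.$$

By (6) and Lemma 8(i), the first two terms contribute $\lesssim f(k|j)+f(j|k)$.

In the third term the logarithm does not depend on $x_k$, and $T_k|w-v|\le2v$. Where $v<u/2$ we have $v\ln\frac u{2v}\le u\lesssim d(v,u)$. The contribution is thus $\lesssim f(j|k)$.

In the fourth term the logarithm does not depend on $x_j$, and $T_j|m-b|\le2b$. Moreover $b\ln_+\frac b{2u}\le2\psi(b-u,u)$. By convexity, $d(b,u)\le d(T_jw,u)$. The contribution is thus $\lesssim f(k|j)$. $\square$

We can now remove one user. The removed user $k$ puts extra mass on a random letter $\xi$, which serves as an unannounced pilot. The mass must be small enough not to drown out the other users. A second user $i$ makes up for this by putting more mass on the letters for which the pilot is effective.

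**Proposition 11** There is an absolute constant $C_0\ge1$ with the following property. For every positive $(W,P)$ with at least two users, there are a user $k$ and a random product distribution $P'\succeq P/4$ such that
$$\mathbb E\Big(\frac{f(j)}{f'_j}\Big)^{1/4}\le C_0\qquad\text{for all }j\ne k,\qquad\text{where } f'_j=f_{P'}(j|k).$$

*Proof:* Let $k_0$ minimize $f(j)$, and put $\mu=f(k_0)$. Let $\varepsilon<1/4$ be a small absolute constant, fixed in Step 2. The implied constants up to that point do not depend on it.

If $f(j|k_0)\ge\varepsilon\mu$ for all $j\ne k_0$, then $f(j)\le f(j|k_0)+\mu\le(1+1/\varepsilon)f(j|k_0)$. We may then take $k=k_0$ and $P'=P$. Assume from now on that this is not the case.

*Step 1: the users $i$ and $k$.* Let $k_1$ minimize $f(j)+f(\{k_0,j\})$ over $j\ne k_0$. The minimum is at most $2(1+\varepsilon)\mu$, so $f(\{k_0,k_1\})\le(1+2\varepsilon)\mu$. It follows that
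$$f(k_1)\le2\mu,\qquad f(k_0|k_1)+f(k_1|k_0)\le4\varepsilon\mu.\tag{7}$$
Furthermore,
$$f(l|j)\le2f(j|l)\qquad\text{for } l\in\{k_0,k_1\},\ j\notin\{k_0,k_1\}.\tag{8}$$
Indeed, $f(l|j)-f(j|l)=f(l)-f(j)$. For $l=k_0$ this is at most zero. For $l=k_1$ it is at most $f(\{k_0,j\})-f(\{k_0,k_1\})\le f(j|k_1)$.

For $l\in\{k_0,k_1\}$, define the *level* of a letter $\xi$ of user $l$ by
$$\Lambda_l(\xi)=2+\frac1\mu\langle d(w,T_lw)\rangle_{x_l=\xi}.$$
By (6) and (7), its mean under $P_l$ is at most $4$. We regard $\Lambda_l$ as a function of $x_l$. Apply Lemma 10, with $\sigma=1$, on the set where $\Lambda_{k_1}<\Lambda_{k_0}$. This gives
$$\mu\lesssim\langle\Gamma_{k_0}\rangle\lesssim\langle\mathbf 1[\Lambda_{k_1}\ge\Lambda_{k_0}]\,\Gamma_{k_0}\rangle+\langle\mathbf 1[\Lambda_{k_0}\ge\Lambda_{k_1}]\,\Gamma_{k_1}\rangle+\varepsilon\mu .$$
For small $\varepsilon$ we can therefore name the two users $i$ and $k$ so that
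$$\langle\mathbf 1[\Lambda_i\ge\Lambda_k]\,\Gamma_k\rangle\gtrsim\mu.\tag{9}$$

*Step 2: the distribution $P'$.* For a letter $\xi$ of user $k$, put
$$\tau=\frac1{\Lambda_k(\xi)}\le\frac12,\qquad\mathcal E=\{x_i:\Lambda_i(x_i)\ge\Lambda_k(\xi)\}.$$
Markov's inequality gives $P_i(\mathcal E)\le4\tau$. With $m=(w+T_kw)/2$, define for $j\neq k$
$$\gamma(\xi)=\langle\mathbf 1_{\mathcal E}\,\Gamma_k\rangle_{x_k=\xi},\qquad\gamma_j(\xi)=\langle\mathbf 1_{\mathcal E}\,\psi(m-T_jm,T_jm)\rangle_{x_k=\xi}.$$
By (9), $\sum_\xi P_k(\xi)\gamma(\xi)\gtrsim\mu$. By Lemma 10, $\gamma\le C\gamma_j+z_j$, where $z_j\ge0$ has $P_k$-mean $\lesssim f(j|k)+f(k|j)$.

Call $\xi$ *good for $j$* if $z_j(\xi)<\gamma(\xi)/2$, and *bad for $j$* otherwise. A good letter has $\gamma_j(\xi)\gtrsim\gamma(\xi)>0$. For the bad ones,
$$\sum_{\xi\text{ bad for }j}P_k(\xi)\gamma(\xi)\lesssim f(j|k)+f(k|j).\tag{10}$$
For $j=i$ the right side is at most $4\varepsilon\mu$. Fix $\varepsilon$ so small that (9) holds and the letters good for $i$ carry at least half of $\sum_\xi P_k(\xi)\gamma(\xi)$.

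Draw $\xi$ among the letters good for $i$, with probability proportional to $P_k(\xi)\gamma(\xi)$. Each letter then has probability $\lesssim P_k(\xi)\gamma(\xi)/\mu$. Using the bound on the mean of $\Lambda_k$, and then (8) and (10), we obtain
$$\mathbb E\,\frac\mu{\tau\gamma(\xi)}\lesssim1,\qquad\Pr[\xi\text{ is bad for }j]\lesssim\frac{f(j|k)}\mu\quad(j\ne k).\tag{11}$$

Draw $\theta$ uniformly from $[0,1]$, independently of $\xi$, and put $t=\theta\tau$. Let
$$P'_k=(1-t)P_k+t\,\mathbf 1_\xi,\qquad P'_i=\tfrac12P_i+\tfrac12P_i(\cdot\,|\,\mathcal E),$$
and leave the other users unchanged. The set $\mathcal E$ is nonempty because $\gamma(\xi)>0$. Clearly $P'\succeq P/4$.

In the next two steps $\xi$ and $j\ne k$ are fixed. For $s\in[0,1]$, let
$$a_s=(1-s)T_kw+s\,w|_{x_k=\xi},\qquad b_s=T_ja_s,\qquad e_s=a_s-b_s,\qquad F(s)=\langle d(a_s,b_s)\rangle .$$
Thus $a_t$ is the channel seen by the other users when user $k$ is noise. We have $F(0)=f(j|k)$, and (1) gives $f'_j\ge F(t)/2$.

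*Step 3: no letter does much harm.* Suppose $F(0)>0$. Put $\delta=\min(1,F(0)/(4\mu))$ and $s=\delta\tau$. We claim that
$$\mathbb E_\theta\,(f'_j)^{-1/4}\lesssim\big(\delta f(j|k)\big)^{-1/4}.\tag{12}$$

Realize $a_s$ by a switch $V$ that selects $a_1$ with probability $s$ and $a_0$ otherwise. Let $X'$ be the inputs other than $X_j$ and $X_k$. Then
$$F(s)=I(X_j;Y|X')\ge I(X_j;Y|X',V)-I(V;Y|X',X_j).$$
The first term is at least $(1-s)F(0)\ge F(0)/2$. Bounding the second with $a_0$ as the reference output distribution shows that it is at most
$$s\,\langle d(a_1,a_0)\rangle\le s\mu\Lambda_k(\xi)=\delta\mu\le F(0)/4 .$$
Hence $F(s)\ge F(0)/4$.

Let $\|e\|^2=\langle\psi(e,b_s)\rangle$. Since $b_t\le b_0+\tau b_1\le(2/\delta)b_s$, parts (i) and (iii) of Lemma 8 give $f'_j\gtrsim\delta\|e_t\|^2$. Now $e_t=e_0+\theta\tau(e_1-e_0)$, and
$$\|e_0\|+\|\tau(e_1-e_0)\|\ge\|e_s\|\gtrsim F(0)^{1/2}.$$
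Lemma 9 yields (12).

*Step 4: a good letter helps.* We claim that if $\xi$ is good for $j$, then
$$\mathbb E_\theta\,(f'_j)^{-1/4}\lesssim\big(\tau\gamma(\xi)\big)^{-1/4}.\tag{13}$$

Write $\langle\cdot\rangle_{\mathcal E}$ for the sum with $P_i$ replaced by $P_i(\cdot|\mathcal E)$, and put $\mathcal H=\langle(\sqrt{a_t}-\sqrt{b_t})^2\rangle_{\mathcal E}$. We first show that $\mathcal H\le4f'_j$.

If $j\ne i$, then $f'_j\ge\frac12\langle d(a_t,b_t)\rangle_{\mathcal E}\ge\mathcal H/2$. If $j=i$, let $b'$ be the average of $a_t$ over $x_i$ with respect to $P'_i$. By convexity of $d$, and since neither $b_t$ nor $b'$ depends on $x_i$,
$$2f'_i=\langle d(a_t,b')\rangle_{\mathcal E}+\langle d(a_t,b')\rangle\ge\langle d(a_t,b')+d(b_t,b')\rangle_{\mathcal E}\ge\mathcal H/2 .$$
The last inequality uses Lemma 8(i) and $(x+y)^2\le2x^2+2y^2$.

This time let $\|e\|^2=\langle\mathbf 1_{\mathcal E}\,\psi(e,b_{1/2})\rangle$. Since $b_t\le2b_{1/2}$, parts (iii), (v), and (i) of Lemma 8 give
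$$\tau\,\|e_t/\tau\|^2\lesssim\tau\,\langle\mathbf 1_{\mathcal E}\,\psi(e_t/\tau,b_t)\rangle\lesssim F(t)+\frac{P_i(\mathcal E)}\tau\,\mathcal H\lesssim f'_j .$$
Now $e_t/\tau=e_0/\tau+\theta(e_1-e_0)$. Since $a_{1/2}=m|_{x_k=\xi}$,
$$\|e_0/\tau\|+\|e_1-e_0\|\ge\|e_{1/2}\|=\gamma_j(\xi)^{1/2}\gtrsim\gamma(\xi)^{1/2}.$$
Lemma 9 yields (13).

*Step 5: averaging over $\xi$.* Put $\eta=f(j|k)/\mu$. By (7), $f(j)\le f(j|k)+f(k)\le(\eta+2)\mu$.

If $\eta\ge1$, then $\delta\ge1/4$ and $f(j)\le3f(j|k)$, so (12) suffices.

If $\eta<1$, then $f(j)\le3\mu$. By (13), Jensen's inequality, and (11), the letters good for $j$ contribute $\lesssim1$ to $\mathbb E(f(j)/f'_j)^{1/4}$. The bad letters have probability $\lesssim\eta$, so they do not occur if $\eta=0$. For $\eta>0$ we have $\delta=\eta/4$, and (12) bounds their contribution by a constant times $\eta\cdot\eta^{-1/2}\le1$. $\square$

**Theorem 12** There is an absolute constant $c>0$ such that, for $M\ge2$ and $0\le D\le M-1$,
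$$M^{-5}c^{M-D}\le\kappa(M,D)\le30\,(4/5)^{M-D}.$$

*Proof:* The upper bound is Proposition 7. Put $n=M-D-1$ and $c=1/(4C_0^4)$. Every $R\in\mathcal R[W;P]$ has $R_j\le f(j)$. It is therefore enough to prove that
$$M^{-5}c^n\,\big(f(1),\dots,f(M)\big)\in\mathcal C_D(W).\tag{14}$$

By duplicating letters we may assume that every alphabet has at least two. Positive pairs $(W,P)$ are then dense. Statement (14) is preserved under limits, because input distributions form a compact set and there are finitely many groupings. Hence we may assume that $(W,P)$ is positive.

Apply Proposition 11 $n$ times. After each application, fix the distribution $P'_k$ of the selected user and average that user into the channel. Then continue with the remaining users and their new distributions.

For a remaining user $j$, let $\varphi_j$ be the value of the current rank function at $j$. For a removed user, let $\varphi_j$ keep the value it had just before the removal. With $f$ the original rank function, the sum $\sum_j(f(j)/\varphi_j)^{1/4}$ starts at $M$. At each step its expectation grows by a factor of at most $C_0$, and we choose an outcome for which the sum does no worse. The sum stays finite, so the new pair is again positive. At the end,
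$$\varphi_j\ge M^{-4}C_0^{-4n}f(j)\qquad\text{for all }j.\tag{15}$$

Let $k^{(1)},\dots,k^{(n)}$ be the users in order of removal, and let $G$ be the set of the others. Let $f^\circ$ be the rank function of $W$ under the final distributions. Consider the grouping $(G,\{k^{(n)}\},\dots,\{k^{(1)}\})$, which has dimension $D$. For nonempty $L\subseteq G$,
$$f^\circ(L|G^c)\ge\max_{j\in L}\varphi_j\ge\frac1M\sum_{j\in L}\varphi_j .$$
From just before the removal of $k^{(l)}$ to the end, the input distribution changes at most $n$ times. By (1),
$$f^\circ\big(k^{(l)}\,\big|\,\{k^{(1)},\dots,k^{(l-1)}\}\big)\ge4^{-n}\varphi_{k^{(l)}} .$$
Thus the grouping supports the tuple $(4^{-n}\varphi_j/M)_j$. Together with (15), this proves (14). $\square$

## 5 Summary

We have measured how much of the asynchronous capacity region is reached, on the worst channel, by successive decoding of $M-D$ groups with no user split. Table 1 collects the results.

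**Table 1:** Worst-case fraction of the capacity region as $M\to\infty$.

| Faces | Without pilots | With pilots |
|---|---|---|
| Vertices | $e^{-\Theta(M)}$ | $\frac12+o(1)$ |
| $D/M\to\alpha<1$ | $e^{-\Theta(M)}$ | $\frac1{2-\alpha}+o(1)$ |
| $M-D\ge\ln M$ | $e^{-\Theta(M-D)}$ | $\frac M{2M-D-1}+o(1)$ |

With pilots, each group beyond the first adds $1/M$ to the reciprocal of the guaranteed fraction $M/(2M-D-1)$. This guarantee is asymptotically exact, uniformly in $D$, and it needs no change of the input distribution.

Without pilots, each additional group costs a constant factor, up to an overall factor polynomial in $M$. We have not determined the base of the exponential. Nor do we know whether the factor $M^{-5}$ in Theorem 12 can be removed, which affects the order of the exponent only when $M-D=o(\ln M)$.
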